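# On the Convergence of Efficient Solutions to Semi-Infinite Set-Optimization Problems for Almost All Constraints

Claude

*Autonomous unpublished manuscript*

We study semi-infinite set optimization problems on a compact metric space. The constraints are perturbed, while the objective map, which is continuous and compact-valued, is kept fixed. For every such objective and every closed convex ordering cone, the efficient solution set is Hausdorff continuous at all continuous constraint maps outside countably many Lipschitz hypersurfaces. No converse property or convexity is needed, and the efficient and weakly efficient sets may differ. Among finite-dimensional spaces of constraint shifts containing the constants, we then characterize those that give convergence for almost every shift of every problem: they are the Korovkin spaces, up to a countable set of points. Finally, for Lipschitz constraints in $\mathbb R^n$, $n\ge2$, and shifts in $\operatorname{span}\{1,x_1,\dots,x_n,|x|^2\}$, we show that a positive nondecreasing function $\psi$ is a rate of convergence for almost every shift of every problem if and only if $\int_0^1\psi(\varepsilon)^{-(n+1)}d\varepsilon<\infty$.

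Keywords: Semi-infinite set optimization problem, efficient solution, generic stability, Korovkin space, rate of convergence.

2020 Mathematics Subject Classification: 49J53, 90C31, 90C34, 90C29, 41A36.

## 1. Introduction

In set optimization, decisions are compared through an order relation between the values of a set-valued objective map. In a semi-infinite problem, feasibility is described by infinitely many inequalities, which in practice have to be estimated or discretized. It is therefore important to know whether the efficient solutions on an approximate feasible set are close to the true ones, and how close they are.

Gutiérrez et al. [9] studied perturbations of the feasible set in the image space and raised the question of convergence in the decision space (see [2, Remark 4.4]). Karuna and Lalitha [12, 13] obtained such convergence under strict quasiconvexity, which makes efficient and weakly efficient solutions coincide. To treat problems in which they differ, Anh, Duy and Hien [3] used a converse property of the objective. Anh, Day and Duy [2] carried this approach over to semi-infinite problems. Under Slater and generalized quasiconvexity conditions on the constraints, they derived upper convergence from the converse property, and lower convergence up to equivalence of values from a domination property. Gorno and Rivello [8] gave structural conditions under which maximal elements of incomplete preferences are preserved by limits, and Han [10] recently studied the stability of approximate weak solutions of set optimization problems.

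A second line of research asks for stability of most problems rather than of a given one. Ioffe, Lucchetti and Revalski [11] treated scalar problems with functional constraints, Xiang and Zhou [16] efficient solutions of vector problems, and Luo [14] weak solutions of set-valued problems. In these category results the objective is allowed to vary, so they give no information about a prescribed objective. We know of no earlier theorem on the convergence of the whole efficient set that applies to an arbitrary prescribed continuous objective. The converse property of [2] does not provide one: on a convex set of dimension at least two, it forces every feasible point to be efficient (Proposition 2.5).

In this paper we fix an arbitrary continuous compact-valued objective on a compact metric space, and an arbitrary closed convex ordering cone. We prove three results on perturbations of the constraints.

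1. The efficient sets converge in the Hausdorff distance at every continuous constraint map outside countably many Lipschitz hypersurfaces (Theorem 3.3).
2. A finite-dimensional space of shifts containing the constants gives convergence almost everywhere, for all problems, exactly when it satisfies a Korovkin condition outside a countable set (Theorem 4.2). On a compact subset of $\mathbb R^n$ with interior points, the least dimension of such a space is $n+2$ (Corollary 4.3).
3. For Lipschitz constraints in $\mathbb R^n$, $n\geq 2$, and shifts $a+b\cdot x+s|x|^2$, an integral test determines all rates that hold almost everywhere for all problems (Theorem 5.4). The critical Hölder exponent is $1/(n+1)$. The test is sharp already for two $C^\infty$ criteria on a Euclidean ball.

Section 2 sets up the problem. Sections 3, 4 and 5 prove the three results in this order, and Section 6 concludes.

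## 2. Preliminaries

Let $(A,d)$ and $T$ be nonempty compact metric spaces. We write $B(c,r)$ for open balls, $\mathcal C(A)$ for the continuous real functions on $A$ with the supremum norm, and $H$ for the Hausdorff distance. We put $H(\emptyset,\emptyset)=0$ and $H(\emptyset,S)=\infty$ for $S\ne\emptyset$.

Let $C$ be a closed convex cone in a metric linear space $Y$. It need not be solid or pointed. For nonempty $P,P'\subset Y$, put
$$P\preceq^u_C P'\iff P\subset P'-C,\qquad P\preceq^l_C P'\iff P'\subset P+C .$$
An *objective* is a continuous (upper and lower semicontinuous) map $F:A\rightrightarrows Y$ with nonempty compact values. We fix $\alpha\in\{u,l\}$ and write $y\preccurlyeq x$ for $F(y)\preceq^\alpha_C F(x)$. The efficient set of $M\subset A$ is
$$\operatorname{Eff}(M):=\{x\in M\mid y\in M,\ y\preccurlyeq x\ \Rightarrow\ x\preccurlyeq y\}.$$

Let $K$ be a closed convex pointed solid cone in a Banach space $Z\neq\{0\}$. Let $\mathcal H$ be the Banach space of continuous maps $h:A\times T\to Z$ with the supremum norm. We consider the problem
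$$(\mathrm{SIP})^\alpha:\qquad \operatorname{Min}_{\preceq^\alpha_C}F(x)\quad\text{subject to}\quad x\in M(h),$$
where $M(h):=\{x\in A\mid h(x,t)\in-K\ \ \forall t\in T\}$.

Fix $k\in\operatorname{int}K$ such that $K$ contains the closed ball of radius one about $k$. The Gerstewitz function $\chi_K(z):=\min\{s\mid sk-z\in K\}$ is then $1$-Lipschitz. Put $g_h(x):=\max_{t\in T}\chi_K(h(x,t))$. We have $g_h\in\mathcal C(A)$ and
$$M(h)=\{g_h\le0\},\qquad \|g_h-g_{h'}\|\le\|h-h'\|,\qquad g_{h+vk}=g_h+v\quad(v\in\mathcal C(A)).$$
We call $h+vk$ the *shift* of $h$ by $v$. Every $g\in\mathcal C(A)$ equals $g_h$ for $h=gk$. If $h$ is Lipschitz in $x$, uniformly in $t$, then $g_h$ is Lipschitz.

We recall a standard fact.

**Lemma 2.1.** *The preorder $\preccurlyeq$ is closed in $A\times A$. If $M$ is closed and $x\in M$, then there is $y\in\operatorname{Eff}(M)$ with $y\preccurlyeq x$.*

*Proof.* Take $\alpha=u$; the other case is symmetric. Let $y_j\preccurlyeq x_j$, $(y_j,x_j)\to(y,x)$ and $a\in F(y)$. Choose $a_j\in F(y_j)$ tending to $a$, and $b_j\in F(x_j)$ with $b_j-a_j\in C$. A subsequence of $\{b_j\}$ tends to some $b\in F(x)$, and $b-a\in C$. Thus $y\preccurlyeq x$.

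By compactness, every chain in $\{y\in M\mid y\preccurlyeq x\}$ has a lower bound in this set. Zorn's lemma gives the second assertion. □

Conversely, every closed partial order comes from an objective in the plane.

**Lemma 2.2.** *Every closed partial order $\trianglelefteq$ on $A$ equals $\preccurlyeq$ for some objective $F:A\rightrightarrows\mathbb R^2$, with $C=\mathbb R^2_+$ and either value of $\alpha$.*

*Proof.* By Nachbin's separation theorem for compact ordered spaces [15], whenever $y\trianglelefteq x$ fails there is a continuous increasing $f:A\to[0,1]$ with $f(y)>f(x)$. By the Lindelöf property, countably many such functions $f_j$ suffice. Put
$$F(x):=\{(0,0)\}\cup\big\{2^{-j}\big((1,-1)+\tfrac14f_j(x)(1,1)\big)\mid j\ge1\big\}.$$
This map is continuous and compact-valued. Points with different indices $j$ are incomparable with each other and with the origin. Hence, for both set relations, $y\preccurlyeq x$ means that $f_j(y)\le f_j(x)$ for all $j$. □

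**Definition 2.3.** For $g\in\mathcal C(A)$ and $\varepsilon>0$, let $\mathcal N(g,\varepsilon)$ be the family of closed sets $M\subset A$ with
$$\sup_M g<\varepsilon\qquad\text{and}\qquad\inf_{A\setminus M}g>-\varepsilon .$$
Put
$$\omega(g,\varepsilon):=\sup\{H(\operatorname{Eff}(M_1),\operatorname{Eff}(M_2))\mid M_1,M_2\in\mathcal N(g,\varepsilon)\}.$$
We call $g$ *stable* (for $F$) if $\omega(g,\varepsilon)\to0$ as $\varepsilon\downarrow0$. We call $h\in\mathcal H$ stable if $g_h$ is stable.

**Remark 2.4.** Let $h'$ be any map, continuous or not, with $\sup\|h'-h\|<\varepsilon$ and $M(h')$ closed. Then $M(h')\in\mathcal N(g_h,\varepsilon)$. Conversely, each $M\in\mathcal N(g_h,\varepsilon)$ equals $M(h+vk)$ for
$$v=\min\{d(\cdot,M),\varepsilon\}-\max\{-\varepsilon,\min\{g_h,\varepsilon\}\},\qquad\|v\|\le2\varepsilon .$$
So $h$ is stable exactly when $h'\mapsto\operatorname{Eff}(M(h'))$ is Hausdorff continuous at $h$ in $\mathcal H$.

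In particular, let $h$ be stable and $h_j\to h$. Then every point of $\operatorname{Eff}(M(h))$ is the limit of a full sequence $x_j\in\operatorname{Eff}(M(h_j))$. Also, every cluster point of any sequence $x_j\in\operatorname{Eff}(M(h_j))$ lies in $\operatorname{cl}\operatorname{Eff}(M(h))$. The closure is unavoidable, as the choice $h_j=h$ shows.

The next proposition explains why we neither use the converse property nor perturb the objective.

**Proposition 2.5.** (a) *Let $A$ be a convex subset, of dimension at least two, of a metric linear space. If the objective $F$ has the $\alpha$-converse property of* [2, Definition 2.2(a)], *then $\operatorname{Eff}(M)=M$ for all $M\subset A$.*

(b) *Let $e\in\operatorname{int}C$. Let $x\in M$ be weakly efficient, in the sense that $F(y)+se\preceq^\alpha_CF(x)$ for no $y\in M$ and $s>0$. Then $x$ is efficient on $M$ for the objective $F+\eta\,d(\cdot,x)e$, for every $\eta>0$.*

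*Proof.* (a) Applied to the constant sequence $F_j=F$, the converse property says the following: if $y\preccurlyeq x$, $y\ne x$ and $(y_j,x_j)\to(y,x)$, then $y_j\preccurlyeq x_j$ for some $j$. So $\preccurlyeq$ is open in the set of pairs of distinct points. It is also closed there, and that set is connected. Hence all points are equivalent, or no two distinct points are comparable. In both cases every point of $M$ is efficient.

(b) A point $y\in M\setminus\{x\}$ dominating $x$ for the new objective would satisfy $F(y)+\eta\,d(y,x)e\preceq^\alpha_CF(x)$. □

By (a), the problem in [2, Example 4.3] does not have the converse property. By (b), convergence under all perturbations of the objective forces every weakly efficient point to lie in the closure of the efficient set. For vector problems this obstruction is known; compare [4, 16].

## 3. Stability for typical constraints

The efficient set is not monotone in the feasible set. However, the presence of an efficient point in a region $U$ is preserved when the feasible set grows inside $U$ and shrinks outside $U$. This is a form of the heredity and outcast properties of choice theory [1].

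**Lemma 3.1.** *Let $M_1,M_2\subset A$ be closed, $U\subset A$ and $x\in\operatorname{Eff}(M_1)\cap U$. If $x\in M_2$ and $M_2\setminus U\subset M_1$, then $\operatorname{Eff}(M_2)\cap U\ne\emptyset$.*

*Proof.* Take $y\in\operatorname{Eff}(M_2)$ with $y\preccurlyeq x$. If $y\in U$, we are done. Otherwise $y\in M_1$, and so $x\preccurlyeq y$. Then $x\in M_2$ is equivalent to a point of $\operatorname{Eff}(M_2)$, and hence $x\in\operatorname{Eff}(M_2)$. □

For $c\in A$ and $r,\varepsilon>0$, let $\Sigma(c,r,\varepsilon)$ be the set of $g\in\mathcal C(A)$ for which there are $M_1,M_2\in\mathcal N(g,\varepsilon)$ with
$$\operatorname{Eff}(M_1)\cap B(c,r)\ne\emptyset,\qquad\operatorname{Eff}(M_2)\cap B(c,2r)=\emptyset.\tag{1}$$
This set is open and increases with $\varepsilon$, and its $\varepsilon$-neighborhood lies in $\Sigma(c,r,2\varepsilon)$. Therefore
$$\Sigma(c,r):=\bigcap_{\varepsilon>0}\Sigma(c,r,\varepsilon)$$
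is closed.

Choose finite sets $A_r\subset A$ such that the balls $B(c,r)$, $c\in A_r$, cover $A$. The triangle inequality gives
$$\omega(g,\varepsilon)>3r\quad\Longrightarrow\quad g\in\bigcup_{c\in A_r}\Sigma(c,r,\varepsilon).\tag{2}$$
Conversely, (1) implies $\omega(g,\varepsilon)\ge r$. Since $A_r$ is finite, it follows that
$$\{g\mid g\text{ is not stable}\}=\bigcup_{j\ge1}\ \bigcup_{c\in A_{1/j}}\Sigma(c,1/j).\tag{3}$$

**Lemma 3.2.** *Let $g\in\Sigma(c,r,\varepsilon)$ and $\tilde g\in\mathcal C(A)$. If $\tilde g\le g-2\varepsilon$ on $B(c,r)$ and $\tilde g\ge g+2\varepsilon$ on $A\setminus B(c,2r)$, then $\tilde g\notin\Sigma(c,r,\varepsilon)$.*

*Proof.* Take $M_1$ as in (1) and $x\in\operatorname{Eff}(M_1)\cap B(c,r)$. Let $M\in\mathcal N(\tilde g,\varepsilon)$. Since $\tilde g(x)\le g(x)-2\varepsilon<-\varepsilon$, we have $x\in M$. If $y\in M\setminus B(c,2r)$, then $g(y)\le\tilde g(y)-2\varepsilon<-\varepsilon$, so $y\in M_1$. By Lemma 3.1, $\operatorname{Eff}(M)$ meets $B(c,2r)$ for every such $M$. □

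We can now prove the main result of this section. A *Lipschitz hypersurface* in a Banach space is the graph of a real Lipschitz function over a closed hyperplane.

**Theorem 3.3.** *Let $F$ be any objective. The unstable maps $h\in\mathcal H$ form a countable union of closed sets, each contained in a Lipschitz hypersurface. The stable maps form a dense $G_\delta$ subset of $\mathcal H$.*

*If $A$ is a convex subset of a normed space, the stable maps also form a dense $G_\delta$ subset of the class of those $h\in\mathcal H$ that are $K$-convex in $x$.*

*Proof.* By (3), it suffices to study the closed set $S:=\{h\mid g_h\in\Sigma(c,r)\}$. The function $v:=d(\cdot,c)-3r/2$ is at most $-r/2$ on $B(c,r)$ and at least $r/2$ outside $B(c,2r)$. Lemma 3.2 with $\varepsilon=sr/8$ gives
$$\|\tilde h-h-s\,vk\|\ge sr/4\qquad\text{for all }h,\tilde h\in S,\ s>0.\tag{4}$$
Choose a closed hyperplane complementary to $vk$, and write $h=h_0+a\,vk$ accordingly. By (4), any two points of $S$ satisfy $|\tilde a-a|\le(4/r)\|\tilde h_0-h_0\|$. So $S$ is the graph of a Lipschitz function on a subset of the hyperplane, and this function has a Lipschitz extension to the whole hyperplane.

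By (4) again, $h+s\,vk\notin S$ for $h\in S$ and $s>0$. Thus $S$ is nowhere dense. In the normed case $v$ is convex, so the same holds relative to the closed class of $K$-convex maps. Baire's theorem completes the proof. □

**Example 3.4.** Let $A=[-1,1]^2$, $C=\mathbb R^2_+$ and $F(x)=\{(x_2,0)\}$. For every constraint, all feasible points are weakly efficient.

The constraint $g(x)=-x_2$ is linear and satisfies the Slater condition, but it is not stable. Indeed, its efficient set is $[-1,1]\times\{0\}$, while that of $g+\eta|x|^2$ is $\{0\}$ for each $\eta>0$.

The constraint $g+\eta|x|^2$ is stable. For small $\varepsilon$, each $M\in\mathcal N(g+\eta|x|^2,\varepsilon)$ contains $(0,2\varepsilon)$, so its efficient points satisfy $\eta|x|^2<x_2+\varepsilon\le3\varepsilon$.

**Remark 3.5.** Theorems 4.2 and 4.5 of [2] concern a given constraint and restrict the objective. Theorem 3.3 allows every objective and excludes a small set of constraints. It gives lower convergence to the efficient solution itself, for which [2, Corollary 4.9] uses strict quasiconvexlikeness. Small exceptional sets obtained by adding a function with a peak are familiar from scalar variational principles [6, 7, 11]. Here the peak is added to the constraint, and Lemma 3.1 takes the place of the optimal value.

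## 4. Stabilizing families of constraints

We next determine which finite-dimensional families of shifts are rich enough. Throughout this section, $V\subset\mathcal C(A)$ is a subspace of finite dimension $m$ containing the constants, equipped with Lebesgue measure.

**Definition 4.1.** A *circuit* of $V$ is a tuple $(x,y_1,\dots,y_m)\in A^{m+1}$, with $y_i\ne x$ for all $i$, for which there are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and
$$v(x)=\sum_{i=1}^m\lambda_iv(y_i)\qquad\text{for all }v\in V.\tag{5}$$
The points $y_i$ need not be distinct.

By Carathéodory's theorem, a relation of the form (5) with any finite number of points $y_i\neq x$ yields a circuit among these points. The space $V$ has no circuits exactly when each point of $A$ has only its Dirac measure as a representing measure. By Šaškin's theorem, this characterizes the Korovkin spaces of approximation theory (see [5, Section 7]). We use this fact only for terminology.

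**Theorem 4.2.** *The following statements are equivalent.*

(a) *For every objective $F$ and every $g\in\mathcal C(A)$, the function $g+v$ is stable for almost every $v\in V$.*

(b) *For every objective $F:A\rightrightarrows\mathbb R^2$, with $C=\mathbb R^2_+$, and every $g\in\mathcal C(A)$, the function $g+v$ is stable for at least one $v\in V$ with $\|v\|\le1$.*

(c) *Some countable set $N\subset A$ contains a point of every circuit of $V$.*

*Proof.* Clearly (a) implies (b).

(c) ⇒ (a). For each $z\in N$, the set $\{v\in V\mid g(z)+v(z)=0\}$ is a hyperplane, and so is null. Fix $c$ and $r$, and let $S:=\{v\in V\mid g+v\in\Sigma(c,r)\}$. By (3) and Lebesgue's density theorem, it suffices to show that a point $v_0\in S$ outside these hyperplanes is not a density point of $S$.

Put $G:=g+v_0$, $U:=B(c,2r)$ and $I:=\{G=0\}$, so that $I\cap N=\emptyset$. Choose $M_j\in\mathcal N(G,1/j)$ and $x_j\in\operatorname{Eff}(M_j)\cap B(c,r)$. Along a subsequence, $x_j\to x\in U$, and $G(x)\le0$. Consider the following conditions on $\tilde G\in\mathcal C(A)$:
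$$\tilde G(x)<0,\qquad\tilde G>0\ \text{ on }\{G\ge0\}\setminus U.\tag{6}$$

We claim that (6) implies $\tilde G\notin\Sigma(c,r)$. By compactness there is $\varepsilon>0$ such that $\tilde G(x)<-\varepsilon$ and $\tilde G\ge\varepsilon$ on $\{G\ge-\varepsilon\}\setminus U$. Let $M\in\mathcal N(\tilde G,\varepsilon)$. For large $j$ in the subsequence, we have $x_j\in M$ and $M\setminus U\subset\{G<-\varepsilon\}\subset M_j$. By Lemma 3.1, $\operatorname{Eff}(M)$ meets $U$. This proves the claim.

Next we find $w\in V$ that is positive on $I\setminus U$, and negative at $x$ if $G(x)=0$. If $G(x)<0$, take $w=1$. If $G(x)=0$, then $x\in I$, and $I$ contains no circuit. Hence, in $V^*$, evaluation at $x$ lies outside the compact convex hull of the evaluations at points of $I\setminus U$. Strict separation, followed by addition of a constant, gives $w$. (If $I\setminus U=\emptyset$, take $w=-1$.)

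By compactness, $G+s_0w$ satisfies (6) for a small $s_0>0$. So does $G+w'$ for all $w'$ in a ball about $s_0w$ in $V$. Since $G$ satisfies the non-strict form of (6), every $G+sw'$ with $0<s\le1$ satisfies (6). Thus $S$ misses an open truncated cone with vertex $v_0$, and $v_0$ is not a density point of $S$.

(b) ⇒ (c). Suppose that (c) fails. We construct a problem that violates (b).

*Step 1: a Cantor set of circuits.* Call two circuits disjoint if they have no point in common. A maximal family of pairwise disjoint circuits is uncountable, since its union meets every circuit. As a subset of $A^{m+1}$, it therefore has a nonempty subset $\mathcal D$ without isolated points.

Choose $c\in A$, $r>0$ and a closed ball $W_\emptyset\subset A^{m+1}$ centered in $\mathcal D$, such that every tuple in $W_\emptyset$ has its first entry in $B(c,r)$ and its other entries outside $B(c,2r)$. Suppose that a closed ball $W_\tau$ centered in $\mathcal D$ has been chosen for a binary word $\tau$. Take two distinct points of $\mathcal D$ in its interior. About them choose closed balls $W_{\tau0},W_{\tau1}\subset W_\tau$, of at most half the radius, such that no tuple in one shares an entry with a tuple in the other.

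In the limit we obtain a continuous map
$$\xi\mapsto(x(\xi),y_1(\xi),\dots,y_m(\xi)),\qquad\xi\in\{0,1\}^{\mathbb N}.$$
Its values are pairwise disjoint. They are circuits, because (5) passes to the limit. Let $P$ be the compact set of all their entries. The map $z\mapsto\xi(z)$ assigning to $z\in P$ the index of its circuit is continuous.

*Step 2: the constraint.* Let $\xi\mapsto v_\xi$ be a continuous map of $\{0,1\}^{\mathbb N}$ onto the closed unit ball of $V$. Extend the continuous function $z\mapsto-v_{\xi(z)}(z)$ from $P$ to $g_0\in\mathcal C(A)$. Let $\mu$ be a continuous common modulus of continuity of the functions $g_0+v$, $v\in V$, $\|v\|\le1$. Put $g:=g_0+\mu(d(\cdot,P))$.

For $\|v\|\le1$, the function $G=g+v$ has two properties.

- If $z$ is a nearest point of $P$ to $a\in A$, then $G(z)\le G(a)$.
- For every $\xi$, we have $\min_iG(y_i(\xi))\le G(x(\xi))$. Indeed, $G=v-v_\xi$ on that circuit, so (5) applies.

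*Step 3: the objective.* Write $y\trianglelefteq a$ if $y=a$, or $y$ is a nearest point of $P$ to $a$, or $y=y_i(\xi)$ where $x(\xi)$ is a nearest point of $P$ to $a$. This is a partial order, and it is closed by compactness. Realize it by an objective as in Lemma 2.2.

Let $\|v\|\le1$ and $G=g+v$. By Step 2, every efficient point of $\{G\le0\}$ is one of the points $y_i(\xi')$. So it lies outside $B(c,2r)$.

On the other hand, $v=v_\xi$ for some $\xi$, and $G$ vanishes on that circuit. For each $\eta>0$, the set $\{G+\eta\,d(\cdot,x(\xi))\le0\}$ contains $x(\xi)$ and none of the points $y_i(\xi)$. Hence $x(\xi)\in B(c,r)$ is efficient for this set. Thus $G\in\Sigma(c,r)$ for every $v$ in the unit ball, and (b) fails. □

For $A\subset\mathbb R^n$ with the Euclidean metric, let
$$\mathcal Q:=\{x\mapsto a+b\cdot x+s|x|^2\mid (a,b,s)\in\mathbb R\times\mathbb R^n\times\mathbb R\},$$
with Lebesgue measure on the coefficients.

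**Corollary 4.3.** *Let $A\subset\mathbb R^n$ be compact. For every objective and every $h\in\mathcal H$, the shift $h+qk$ is stable for almost every $q\in\mathcal Q$. If $A$ has interior points, then no space $V$ of dimension at most $n+1$ containing the constants satisfies the conditions of Theorem 4.2.*

*Proof.* The function $|\cdot-x|^2$ belongs to $\mathcal Q$ and violates (5). So the restrictions of $\mathcal Q$ to $A$ have no circuits, and the first assertion follows.

Suppose that $V$ is spanned by $1,v_1,\dots,v_n$ and satisfies (c). Put $\Phi:=(v_1,\dots,v_n)$. Take an open Euclidean ball $B\subset A$, and let $E$ be the convex hull of $\Phi(B\setminus N)$. Since $B\setminus N$ contains no circuit, every point of $\Phi(B\setminus N)$ is an extreme point of $E$. By continuity, $\Phi(B)$ lies in the boundary of $E$ in $\mathbb R^n$.

This boundary embeds locally in $\mathbb R^{n-1}$. After shrinking $B$, we may assume that $\Phi(B)$ embeds in $\mathbb R^{n-1}$. Among uncountably many concentric spheres in $B$, one misses $N$. By the Borsuk–Ulam theorem, it contains points $x\ne y$ with $\Phi(x)=\Phi(y)$. Then $(x,y,\dots,y)$ is a circuit missing $N$, a contradiction. □

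**Remark 4.4.** In particular, affine shifts do not suffice when $A\subset\mathbb R^n$ has interior points. Theorem 4.2 also shows that there is no intermediate behaviour. Either $V$ stabilizes every problem almost everywhere, or some problem is unstable on the whole unit ball of $V$.

## 5. Rate of convergence of efficient solutions

In this section $A\subset\mathbb R^n$ is compact. We start with a quantitative form of the first assertion of Corollary 4.3.

**Proposition 5.1.** *Let $g\in\mathcal C(A)$, and let $\Theta\subset\mathcal Q$ be a bounded measurable set. Put $\kappa=n+1$ if $g$ is Lipschitz, and $\kappa=n+2$ otherwise. There is a constant $c_0$, independent of the objective and of the ordering cone, such that*
$$\operatorname{meas}\{q\in\Theta\mid\omega(g+q,\varepsilon)>3r\}\le c_0\,\varepsilon\,r^{-\kappa}\qquad\text{for all }\varepsilon>0,\ 0<r\le1 .$$

*Proof.* The set in question is relatively open in $\Theta$. We may take $A_r$ with $O(r^{-n})$ points. By (2), it suffices to show that
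$$S:=\{q\in\Theta\mid g+q\in\Sigma(c,r,\varepsilon)\}$$
has measure $O(\varepsilon/r^2)$ in general, and $O(\varepsilon/r)$ in the Lipschitz case, uniformly in $c$.

The function $w(y):=|y-c|^2-2r^2$ is at most $-r^2$ on $B(c,r)$ and at least $r^2$ outside $B(c,2r)$. Write
$$q(y)=a+b\cdot(y-c)+s\,w(y).$$
This change of coefficients has determinant one, and $(a,b,s)$ stays in a fixed box for $q\in\Theta$. By Lemma 3.2, for fixed $(a,b)$ the values of $s$ with $q\in S$ form a set of diameter at most $2\varepsilon/r^2$. Fubini's theorem gives the first bound.

Now let $L$ be a common Lipschitz constant of the functions $G=g+q$, $q\in\Theta$. We may assume that $\varepsilon\le r/2$, since otherwise the bound is trivial. For $q\in S$, take $M_1$ as in (1) and $x\in\operatorname{Eff}(M_1)\cap B(c,r)$. Then $G(x)<\varepsilon$, so $G(c)<(L+1)r$. We split $S$ into two parts.

On the first part, $|G(c)|\le(L+1)r$. Since $G(c)=g(c)+a-2sr^2$, the coefficient $a$ lies in a fixed interval of length $O(r)$. The previous argument bounds the measure of this part by $O(r\cdot\varepsilon/r^2)$.

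On the second part, $G(c)<-(L+1)r$, and hence $G(x)<-r$. Let $2\varepsilon\le\tau\le r/2$ and $M\in\mathcal N(G+\tau,\varepsilon)$. Then $x\in M\subset M_1$, so $x\in\operatorname{Eff}(M)$. Therefore $q+\tau\notin S$. For fixed $(b,s)$, this part thus meets each $a$-interval of length $r/2$ in a set of diameter at most $2\varepsilon$. Its measure is $O(\varepsilon/r)$. □

To show that the Lipschitz estimate is sharp, we need a fact about spheres. Let $n\ge2$, and put
$$\Gamma:=\{(z,R)\in\mathbb R^n\times\mathbb R\mid|z|\le0.01,\ |R-1|\le0.01\},\qquad G_{z,R}(x):=|x-z|^2-R^2 .$$
For $c\in\mathbb R^{n-1}$ with $|c|\le1/4$, let $\sigma(c)=\sigma_{z,R}(c)$ be the point where the ray $\{s(c,1)\mid s>0\}$ meets the sphere $\{G_{z,R}=0\}$. This point has norm in $[0.98,1.02]$, lies within $0.3$ of $(0,\dots,0,1)$, and depends smoothly on $(c,z,R)$. Hence there is $\Lambda=\Lambda(n)>0$ with
$$|\sigma(c+p)-2\sigma(c)+\sigma(c-p)|\le\Lambda|p|^2\qquad\text{whenever }|c\pm p|\le1/4 .$$

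**Lemma 5.2.** *Let $(z,R),(z',R')\in\Gamma$, $\sigma=\sigma_{z,R}$ and $G'=G_{z',R'}$. Let $D\subset\{|c|\le1/4\}$ be a closed ball with $G'\ge0$ on $\sigma(\partial D)$, and let $c\in\operatorname{int}D$.*

(a) *If $G'(\sigma(c))\le0$, then $R-R'\ge|z'-z|/3$.*

(b) *Let $0<\varepsilon\le1$, $p\ne0$ and $c\pm p\in D$. If $G'((1+\varepsilon)\sigma(c))\le0$ and $G'(\sigma(c\pm p))\ge0$, then $R-R'\ge\varepsilon/(12\Lambda|p|^2)$.*

*Proof.* Put $w:=z'-z$. On the sphere $\{G_{z,R}=0\}$ we have
$$G'(y)=R^2-R'^2+|w|^2-2w\cdot(y-z).\tag{7}$$

(a) If $w=0$, the assumptions give $R=R'$. Let $w\ne0$. The function $G'\circ\sigma$ attains its minimum over $D$ at an interior point. The only local minimizer of (7) on the sphere is $y^*=z+Rw/|w|$, so $y^*\in\sigma(D)$.

Any $y\in\sigma(\partial D)$ satisfies $|y-y^*|\le0.6<R$, and thus $w\cdot(y-z)\ge R|w|/2$. Since $G'(y)\ge0$, we get $R^2-R'^2\ge|w|(R-|w|)\ge0.97|w|$. As $R+R'\le2.02$, the assertion follows.

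(b) The function $G'$ is convex and $G'(0)<-1/2$. Hence $G'(\sigma(c))\le-\varepsilon/4$. The second difference of $G'\circ\sigma$ at $c$ with step $p$ is therefore at least $\varepsilon/2$. By (7), it is at most $2|w|\Lambda|p|^2$. Now apply (a). □

**Proposition 5.3.** *Let $n\ge2$, $A=\{x\in\mathbb R^n\mid |x|\le2\}$, $g(x)=|x|^2-1$ and $C=\mathbb R^2_+$. Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing with $\int_0^1\psi^{-(n+1)}=\infty$. Then there is $f\in C^\infty(\mathbb R^n,\mathbb R^2)$ such that, for $F=\{f\}$ and every $q$ in a neighborhood of $0$ in $\mathcal Q$,*
$$\limsup_{\varepsilon\downarrow0}\frac{\omega(g+q,\varepsilon)}{\psi(\varepsilon)}=\infty .$$
*This remains true if only convex perturbed constraint functions are admitted.*

*Proof.* For small $q$, we have $g+q=\theta G_{z',R'}$ with $0<\theta\le2$ and $(z',R')\in\Gamma$. The idea is to let efficient points appear over finer and finer grid points, one grid point at a time, as the radius $R'$ decreases. A very small perturbation then makes the next one appear early.

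Let $\varphi(t)$ be the measure of $\{\varepsilon\in(0,1]\mid\psi(\varepsilon)\le t\}$. Since the integral diverges, $\varphi(t)>0$ for $t>0$. Moreover, $\psi(\varepsilon)\le t$ for $\varepsilon<\varphi(t)$. Splitting the integral according to the size of $\psi$ gives
$$\sum_{m\ge1}2^{m(n+1)}\varphi(t2^{-m})=\infty\qquad\text{for every }t>0.\tag{8}$$

Choose pairwise disjoint balls $B(o_b,5\rho_b)\subset B(0,1/4)$ in $\mathbb R^{n-1}$, $b\ge1$. Then $\rho_b\to0$, and the open cones
$$O_b:=\{s(c,1)\mid s>0,\ |c-o_b|<5\rho_b\}$$
are pairwise disjoint. We build one block of $f$ in each cone. Fix $b$, write $o=o_b$ and $\rho=\rho_b$, and put
$$\Pi:=\{s(c,1)\mid 1/2\le s\le3/2,\ |c-o|\le4\rho\}\subset A\cap O_b .$$

*Step 1: grid points and ranges of radii.* Take a cube of side $\ell\le\rho$ in $B(o,\rho)$. List its dyadic grid points $c_1,c_2,\dots$ level by level, without repetition, starting with the vertices at level $0$. If $c_j$ first appears at level $m$, put $r_j:=\ell2^{-m}$. Then $|c_i-c_j|\ge r_j$ for $i<j$. If $m\ge1$, then $c_j$ is the midpoint of two earlier grid points $c_j\pm p$ with $|p|^2\le nr_j^2$. Put
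$$\varepsilon_j:=\min\Big\{\frac{\varphi(r_j/b)}{40},\frac{r_j^2}{100}\Big\},\qquad\Delta_j:=\frac{\varepsilon_j}{12n\Lambda r_j^2},$$
except that $\Delta_j:=0$ at level $0$.

At least $2^{m(n-1)-1}$ points first appear at level $m\geq1$. So (8) gives $\sum_j\Delta_j=\infty$. Put $R_0:=1.01$ and $R_j:=R_{j-1}-\Delta_j$, and let $J$ be the first index with $R_J\le0.99$. The sets
$$\Gamma_j:=\{(z,R)\in\Gamma\mid R_j\le R\le R_{j-1}\},\qquad j\le J,\ \Delta_j>0,$$
cover $\Gamma$.

*Step 2: chains.* For each such $j$, choose finitely many pairs $\gamma=(z,R)\in\Gamma_j$ with $R<R_{j-1}$ that form an $\varepsilon_j$-net of $\Gamma_j$ for the distance $|z-z'|+|R-R'|$. Assign to each chosen pair a closed ball $D_\gamma$ with center $o$ and radius in $[2\rho,3\rho]$, all these radii being different. The *chain* $\gamma$ consists of the compact *pieces*
$$P^\gamma_0:=\sigma_\gamma(\partial D_\gamma),\qquad P^\gamma_i:=\{\sigma_\gamma(c_i)\}\ \ (1\le i<j),\qquad P^\gamma_j:=\{x_\gamma\},$$
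where $x_\gamma:=(1+\varepsilon_j)\sigma_\gamma(c_j)$.

The point $\sigma_{z,R}(c)$ moves strictly outward as $R$ increases. By avoiding finitely many values of $R$ at each choice, we may therefore make all pieces of all chains pairwise disjoint. We add one more chain, whose only piece $P_0$ is the point $\frac34(o,1)$. This point, the *anchor*, is feasible for every $(z',R')\in\Gamma$.

For a chain $\gamma=(z,R)$ with last index $j$, for $1\le i\le j$ and for $(z',R')\in\Gamma$, we claim that
$$R'\ge R_i\ \text{ and }\ G_{z',R'}\ge0\text{ on }P^\gamma_0\cup\dots\cup P^\gamma_{i-1}\quad\Longrightarrow\quad G_{z',R'}>0\text{ on }P^\gamma_i.\tag{9}$$
Suppose that the conclusion fails. If $i<j$, Lemma 5.2(a) gives $R'\le R<R_{j-1}\le R_i$. If $i=j$, Lemma 5.2(b) gives $R'\le R-\Delta_j<R_j$. Both contradict $R'\ge R_i$.

The pairs $(z',R')$ satisfying the hypothesis of (9) form a compact set. Hence we can choose pairwise disjoint open sets $W^\gamma_i\subset\Pi$ containing the pieces $P^\gamma_i$ such that:

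(i) for $i\ge1$, the conclusion of (9) holds on all of $W^\gamma_i$;

(ii) $G_\gamma>-\varepsilon_j$ on $W^\gamma_i$ for $i<j$, where $j$ is the last index of $\gamma$;

(iii) $W^\gamma_i$ lies within distance $r_J/4$ of $P^\gamma_i$.

For $|c|,|c'|\le1/4$, the sine of the angle between $(c,1)$ and $(c',1)$ is at least $\frac{16}{17}|c-c'|$. So, if $\gamma$ has last index $j\geq1$, then $x_\gamma$ is at distance at least $r_j/2$ from every piece $P^{\gamma'}_i$ with $i<j$. For the anchor this holds because its norm is less than $0.78$. By (iii),
$$B(x_\gamma,r_j/4)\cap W^{\gamma'}_i=\emptyset\qquad\text{for all chains }\gamma'\text{ and all }i<j.\tag{10}$$
Also $B(x_\gamma,r_j/4)\subset\Pi$.

*Step 3: the objective.* Choose smooth functions $\beta^\gamma_i:\mathbb R^n\to[0,1]$, compactly supported in $W^\gamma_i$ and equal to $1$ on $P^\gamma_i$. Choose a smooth function $\zeta$, compactly supported in $O_b$ and equal to $1$ on $\Pi$.

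Assign to the chains distinct vectors $u_\gamma\in\operatorname{int}\mathbb R^2_+$ with coordinate sum $1/4$. These vectors are pairwise incomparable. So we can choose $1=\lambda_0>\lambda_1>\dots>\lambda_J>0$ such that the componentwise inequality $u_{\gamma'}\ge\lambda_Ju_\gamma$ implies $\gamma'=\gamma$. Put
$$f_b:=\zeta\cdot(1,-1)-\sum_{\gamma,i}\lambda_i\,\beta^\gamma_i\,u_\gamma .$$
Having done this for all $b$, set $f:=\sum_b\delta_bf_b$, where $0<\delta_{b+1}\le\delta_b/2$ and $\delta_b\|f_b\|_{C^b}\le2^{-b}$. Then $f$ is $C^\infty$.

Call each set $\{\beta^\gamma_i>0\}$ a *well*. The coordinate sum of $f$ is negative in the wells and zero elsewhere. In the wells of block $b$, the values of $f$ lie in $\delta_b([3/4,1]\times[-5/4,-1])$. Thus values in wells of different blocks are incomparable.

*Step 4: the unperturbed efficient set.* Fix $(z',R')\in\Gamma$ and a block $b$, and put $G':=G_{z',R'}$. Choose $j$ with $(z',R')\in\Gamma_j$, and a chain $\gamma$ with last index $j$ within $\varepsilon_j$ of $(z',R')$. We show that
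$$\operatorname{Eff}(\{G'\le0\})\cap B(x_\gamma,r_j/4)=\emptyset.\tag{11}$$

Suppose that $y$ belongs to this intersection. Then $y\in\Pi$, and $y$ lies in a well, since otherwise the anchor would strictly dominate it. So $y\in W^{\gamma'}_i$ for some $\gamma'$ and $i$, and $i\ge j$ by (10). Hence $R'\ge R_j\ge R_i$.

Every point of $P^{\gamma'}_0\cup\dots\cup P^{\gamma'}_{i-1}$ strictly dominates $y$, and is therefore infeasible. By (9) and (i), $G'(y)>0$. This contradiction proves (11).

*Step 5: the perturbation.* With $t_+:=\max\{t,0\}$, define
$$G''(y):=G_\gamma(y)+\varepsilon_j-\big(\sqrt{5\varepsilon_j}-|y-x_\gamma|\big)_+^2 .$$
This function is convex. Indeed, $G_\gamma-|\cdot-x_\gamma|^2$ is affine, and $t\mapsto t^2-(\sqrt{5\varepsilon_j}-t)_+^2$ is convex and increasing on $[0,\infty)$. On $A$ we have $|G_\gamma-G'|\le5\varepsilon_j$, and so $|G''-G'|\le9\varepsilon_j$. Since $G_\gamma(x_\gamma)\le4\varepsilon_j$, we also have $G''(x_\gamma)\le0$.

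Let $y\in A$ satisfy $f(y)\le f(x_\gamma)$ and $f(y)\ne f(x_\gamma)$. By Step 3, $y$ lies in a well of block $b$, say in $W^{\gamma'}_i$, and
$$\lambda_i\beta^{\gamma'}_i(y)\,u_{\gamma'}\ge\lambda_ju_\gamma .$$
This forces $\gamma'=\gamma$. Since the two values differ, it also forces $i<j$. Now $\sqrt{5\varepsilon_j}<r_j/4$, so (10) and (ii) give $G''(y)=G_\gamma(y)+\varepsilon_j>0$. Hence $x_\gamma\in\operatorname{Eff}(\{G''\le0\})$.

The convex function $\theta G''$ is within $18\varepsilon_j$ of $g+q=\theta G'$. By (11) and the inequality $20\varepsilon_j<\varphi(r_j/b)$,
$$\omega(g+q,20\varepsilon_j)\ge\frac{r_j}4\ge\frac b4\,\psi(20\varepsilon_j).$$
This holds for every block $b$, and $\varepsilon_j\le\rho_b^2/100\to0$ as $b\to\infty$. □

Propositions 5.1 and 5.3 together determine the rate.

**Theorem 5.4.** *Let $n\ge2$, and let $\psi:(0,1]\to(0,\infty)$ be nondecreasing. The following statements are equivalent.*

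(a) *For every compact $A\subset\mathbb R^n$, every objective, and every $h\in\mathcal H$ that is Lipschitz in $x$ uniformly in $t$, almost every $q\in\mathcal Q$ satisfies*
$$\omega(g_h+q,\varepsilon)=O(\psi(\varepsilon))\qquad\text{as }\varepsilon\downarrow0 .$$

(b) $\displaystyle\int_0^1\frac{d\varepsilon}{\psi(\varepsilon)^{n+1}}<\infty$.

*For $h$ merely continuous, the conclusion of* (a) *holds whenever $\int_0^1\psi^{-(n+2)}<\infty$.*

*Proof.* Proposition 5.3 shows that (a) implies (b).

For the other assertions, let $\kappa$ be as in Proposition 5.1, and suppose that $\int_0^1\psi^{-\kappa}<\infty$. We may replace $\psi$ by $\min\{\psi,1\}$. Put $t_j:=2^{-j}$, and fix a ball $\Theta\subset\mathcal Q$. Then
$$\operatorname{meas}\{q\in\Theta\mid\omega(g_h+q,t_j)>3\psi(t_{j+1})\}\le c_0\,t_j\,\psi(t_{j+1})^{-\kappa}\le4c_0\int_{t_{j+2}}^{t_{j+1}}\psi^{-\kappa}.$$
These measures are summable. By the Borel–Cantelli lemma, almost every $q\in\Theta$ belongs to only finitely many of these sets. For such $q$, large $j$ and $t_{j+1}\le\varepsilon\le t_j$, we get
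$$\omega(g_h+q,\varepsilon)\le\omega(g_h+q,t_j)\le3\psi(t_{j+1})\le3\psi(\varepsilon).\qquad\square$$

Thus, for Lipschitz constraints, the rate $\big(\varepsilon\log^{1+\eta}(1/\varepsilon)\big)^{1/(n+1)}$ holds almost everywhere for each $\eta>0$. For $\eta=0$ it can fail on an open set of shifts.

We close with an application to the discretization of the index set.

**Corollary 5.5.** *Let $A\subset\mathbb R^n$ be compact, $n\geq2$, let $F$ be any objective, and let $h$ be Lipschitz on $A\times T$. For a $\delta$-net $T_\delta$ of $T$ and $q\in\mathcal Q$, put*
$$M_\delta:=\{x\in A\mid h(x,t)+q(x)k\in-K\ \ \forall t\in T_\delta\}.$$
*Then, for almost every $q$ and every $\nu\in(0,1/(n+1))$,*
$$H\big(\operatorname{Eff}(M_\delta),\operatorname{Eff}(M(h+qk))\big)=O(\delta^\nu)\qquad\text{as }\delta\downarrow0,$$
*uniformly in the choice of the nets.*

*Proof.* Let $L$ be a Lipschitz constant of $h$. We have $g_h+q\le L\delta$ on $M_\delta$ and $g_h+q>0$ outside $M_\delta$. So $M_\delta\in\mathcal N(g_h+q,(L+1)\delta)$. Apply Theorem 5.4 to $\psi(\varepsilon)=\varepsilon^\nu$ for all rational $\nu\in(0,1/(n+1))$. □

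## 6. Conclusions

For a fixed continuous compact-valued objective on a compact metric space, convergence of efficient solutions in the decision space is a typical property of the constraints. It requires no converse property, no convexity and no interior points of the cone $C$. We have characterized the finite-dimensional spaces of shifts containing the constants that give this convergence almost everywhere. For Lipschitz constraints in $\mathbb R^n$, $n\ge2$, and shifts in $\mathcal Q$, we have found exactly which rates hold almost everywhere for all problems.

These results do not decide whether one prescribed constraint is stable. We have also not shown that the exponent $1/(n+2)$ obtained for merely continuous constraints is optimal.

## References

[1] M. A. Aizerman, A. V. Malishevski: *General theory of best variants choice: some aspects*, IEEE Trans. Automat. Control 26 (1981) 1030–1040.

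[2] L. Q. Anh, L. V. Day, T. Q. Duy: *On the convergence of efficient solutions to semi-infinite set-optimization problems*, Minimax Theory Appl. 9 (2024) 157–170.

[3] L. Q. Anh, T. Q. Duy, D. V. Hien: *Stability of efficient solutions to set optimization problems*, J. Global Optim. 78 (2020) 563–580.

[4] T. D. Chuong, N. Q. Huy, J. C. Yao: *Stability of semi-infinite vector optimization problems under functional perturbations*, J. Global Optim. 45 (2009) 583–595.

[5] K. R. Davidson, M. Kennedy: *Choquet order and hyperrigidity for function systems*, arXiv:1608.02334 (2016).

[6] R. Deville, G. Godefroy, V. Zizler: *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Analysis 111 (1993) 197–212.

[7] R. Deville, J. P. Revalski: *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. 128 (2000) 1117–1124.

[8] L. Gorno, A. Rivello: *A maximum theorem for incomplete preferences*, arXiv:2007.09781 (2020).

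[9] C. Gutiérrez, E. Miglierina, E. Molho, V. Novo: *Convergence of solutions of a set optimization problem in the image space*, J. Optim. Theory Appl. 170 (2016) 358–371.

[10] Y. Han: *Cone sequential compactness, weak minimal point sets, and applications to set optimization problems*, arXiv:2612.31957 (2026).

[11] A. D. Ioffe, R. E. Lucchetti, J. P. Revalski: *A variational principle for problems with functional constraints*, SIAM J. Optim. 12 (2001) 461–478.

[12] Karuna, C. S. Lalitha: *External and internal stability in set optimization*, Optimization 68 (2019) 833–852.

[13] Karuna, C. S. Lalitha: *External and internal stability in set optimization using gamma convergence*, Carpathian J. Math. 35 (2019) 393–406.

[14] Q. Luo: *A note of stability of weakly efficient solution set for optimization with set-valued maps*, J. Appl. Math. Stochastic Analysis 16 (2003) 267–273.

[15] L. Nachbin: *Topology and Order*, Van Nostrand, Princeton (1965).

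[16] S. W. Xiang, Y. H. Zhou: *On essential sets and essential components of efficient solutions for vector optimization problems*, J. Math. Analysis Appl. 315 (2006) 317–326.
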